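# Sweep Counts of Projected Splitting Methods for Cavitation in Rough Lubricant Films

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the projected Jacobi and Gauss–Seidel methods on the horizontal linear complementarity problem of mass-conserving cavitation, discretized by a five-point upwind scheme on an $n\times n$ grid with a flooded inlet. If the film thickness takes two values and the ambient pressure exceeds the cavitation pressure, we prove that $O(n^2\log(1/\mathrm{tol}))$ sweeps from zero suffice, uniformly over all texture patterns. Bounds on the thickness alone give no polynomial estimate. Indeed, for small ambient pressures we construct mesh-scale profiles, arbitrarily close to a constant, on which both methods need exponentially many sweeps to reach a tolerance of order $n^{-3}$. A small random source restores a polynomial bound with high probability.

**Keywords** Horizontal linear complementarity problem · Projected methods · Cavitation · Convergence rate

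**Mathematics Subject Classification** 65K15 · 65N22 · 76D08 · 90C33

## 1 Introduction

The mass-conserving cavitation model of Elrod and Adams [1] leads to a horizontal linear complementarity problem (HLCP) [2,3]. Mezzadri and Galligani [4] introduced projected Jacobi and Gauss–Seidel methods for HLCPs and tested them on this problem. Closely related monotone iterations go back to Alt [5] and to Marini and Pietra [6] for porous flow, and they are widely used in lubrication [7]. Modulus-based methods [8], multigrid acceleration [9] and general error bounds [10] have also been considered.

To our knowledge, the existing theory does not bound the number of sweeps in terms of the grid when the film is rough. In [4, Tables 4 and 5], this number grows no faster than about $n^2$, with $n$ nodes per direction. For the linear Reynolds equation, and for the obstacle model that does not conserve mass, an $n^2$ law holds for every profile, with a constant depending only on the extreme thicknesses. It is natural to ask whether the same is true for the HLCP, since textured surfaces are a main reason for using it.

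We show that it is not, even if the thickness varies by an arbitrarily small percentage. The example has the physical right-hand side and a small ambient pressure. It also has approximate solutions whose error is exponentially larger than their residual, so it concerns any solver with a residual-based stopping test. On the other hand, for positive ambient pressure the $n^2$ law does hold for all two-level textures, that is, for flat-bottomed pockets of a common depth in a parallel film. The constant is independent of the number, size and shape of the pockets.

In Sect. 2, we relate the two iterations to a random walk and treat regular profiles. Two-level textures are analyzed in Sect. 3, and the exponential example is built in Sect. 4. In Sect. 5, we show that a random source removes the exponential behavior. Section 6 contains the conclusions.

## 2 The Projected Iterations for the Cavitation HLCP

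In dimensionless form, the pressure $p$ and the void fraction $r$ satisfy
$$\nabla\cdot(h^3\nabla p)=\partial_1\big(h(1-r)\big),\qquad p,r\ge0,\quad pr=0$$
on the unit square. The pressure equals $P\ge0$ on the boundary, and $r=0$ at the inlet, which is the left side.

Let $\Omega=\{1,\dots,n\}^2$, let $\partial\Omega$ be the set of outside nodes adjacent to $\Omega$, and write $z=(i,j)$, $e=(1,0)$, $e'=(0,1)$. A *profile* assigns a thickness $h_{zz'}\in[h_-,h_+]$, with $h_->0$, to each edge having an endpoint in $\Omega$. Set
$$a_{zz'}=h_{zz'}^3,\quad h_z=h_{z,z+e},\quad a_z=h_z^3,\quad d_z=\sum_{z'\sim z}a_{zz'},\quad \kappa=(h_+/h_-)^3 .$$
If $p_z$ denotes $n+1$ times the nodal pressure, the upwind finite volume scheme reads
$$\sum_{z'\sim z}a_{zz'}(p_z-p_{z'})+h_z(1-r_z)-h_{z-e}(1-r_{z-e})=0,\qquad z\in\Omega. \tag{1}$$
Here $p_z,r_z\ge0$ and $p_zr_z=0$, while $p=p_b:=P(n+1)$ and $r=0$ on $\partial\Omega$. This is an HLCP $Ap-Br=c$, with
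$$c_z=h_{z-e}-h_z+p_b\sum_{z'\sim z,\ z'\in\partial\Omega}a_{zz'} .$$

As in [4], we encode a complementary pair by $w_z=d_zp_z-h_zr_z$, so that $p_z=w_z^+/d_z$ and $r_z=w_z^-/h_z$. The residual is $F(w)=Ap-Br-c=w-\Phi(w)$, where
$$\Phi(w)_z=c_z+\sum_{z'\sim z}\frac{a_{zz'}}{d_{z'}}\,w_{z'}^+-w_{z-e}^- \tag{2}$$
and terms indexed outside $\Omega$ are omitted. A *projected Jacobi* sweep replaces $w$ by $\Phi(w)$. A *projected Gauss–Seidel* sweep replaces $w_z$ by $\Phi(w)_z$ one node at a time, in lexicographic order. Both sweeps preserve the componentwise order.

We denote the solution by $w^*$ and set
$$\operatorname{err}(k)=n^{-3}\|w^{(k)}-w^*\|_1 .$$
Up to a constant, this bounds the mean absolute error of the unscaled pressure.

For $Z\subseteq\Omega$, the *$Z$-walk* moves from $z\in Z$ to $z+e$, and from $z\notin Z$ to a neighbor $z'$ with probability $a_{zz'}/d_z$. It stops on $\partial\Omega$. We write $T_Z$ for its transition operator, and also for its transition matrix on $\Omega$. Each step goes to the right with probability at least $1/(4\kappa)$. Hence the largest mean exit time
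$$\tau(Z)=\|(I-T_Z)^{-1}\|_\infty$$
is finite. On the orthant $O_Z=\{w: w\le0\text{ on }Z,\ w\ge0\text{ off }Z\}$ we have $F(w)=(I-T_Z^{\mathrm T})w-c$.

The results of this section hold for any right-hand side $c$.

**Lemma 2.1**

(i) *$F$ is a bijection, and its inverse $f\mapsto w[f]$ preserves order. With $Z(f)=\{z:w[f]_z<0\}$,*
$$\|w[f]-w^*\|_1\le\|f\|_1\max_{0\le s\le1}\tau(Z(sf)).$$

(ii) *Updating a node $z$ removes its residual and distributes it to the neighbors. The weights form a convex combination of the $z$-th rows of $T_\emptyset$ and $T_\Omega$.*

(iii) *The difference $D^{(k)}$ of two sequences generated by the same method satisfies*
$$D^{(k)}_z=\sum_{z'}\pi_k(z',z)D^{(0)}_{z'},\qquad 0\le\pi_k(z',z)\le1 .$$

*Proof* Every $I-T_Z$ has a positive determinant and a nonnegative inverse. Thus $\{A,B\}$ has the column $\mathcal W$-property, which is equivalent to unique solvability for all right-hand sides [11]. The path $s\mapsto w[sf]$ is continuous and piecewise linear, with derivative $(I-T_{Z(sf)}^{\mathrm T})^{-1}f$. The same argument applies to any segment, and (i) follows.

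By (2), $\Phi(w)-\Phi(\tilde w)=\Theta^{\mathrm T}(w-\tilde w)$. Here row $z$ of $\Theta$ is a convex combination as in (ii), which depends only on $w_z$ and $\tilde w_z$. An update changes $w_z$ by $-F(w)_z$, which gives (ii).

For (iii), let $\Theta^{(l)}$ correspond to the two $l$-th iterates. Consider a Markov chain that moves from the pair $(z',l)$ to the node $z$ with probability $\Theta^{(l)}_{z'z}$. The counter $l$ increases by one, unless the method is Gauss–Seidel and $z$ follows $z'$. The chain is killed on $\partial\Omega$, and also if its first step leaves the counter at $0$. No pair is visited twice. Expanding the recursion for $D^{(k)}$ gives (iii), with $\pi_k(z',z)$ the probability of visiting $(z,k)$ from $(z',0)$. □

If both sequences stay in $O_Z$, we may take $\Theta^{(l)}=T_Z$, so that this chain follows the $Z$-walk.

Regular profiles can be handled by a weighted norm, as is customary for Markov decision problems [12]. Let $\gamma_i=\max_j a_{(i-1,j)}/a_{(i,j)}$. Let $\Gamma$ be the largest of $1$ and the products $\gamma_l\gamma_{l+1}\cdots\gamma_m$, $1\le l\le m\le n$.

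**Proposition 2.1** *With $\tau=2\kappa\Gamma n(n+1)$, both methods satisfy*
$$\|w^{(k)}-w^*\|_1\le\tau(1+1/\tau)^{-k}\|F(w^{(0)})\|_1 .$$

*Proof* Put $s_0=0$ and $s_i=\gamma_is_{i-1}+4\kappa$, so that $s_i\le4\kappa\Gamma i$. Then $v_{(i,j)}=\sum_{l=i}^ns_l$ satisfies $0\le v\le\tau$. Since $s_i\ge1$ and $a_zs_i-a_{z-e}s_{i-1}\ge4\kappa a_z\ge d_z$ for $i\ge1$, we have $v-T_Zv\ge1$ for every $Z$.

By Lemma 2.1(ii), an update at $z$ lowers $N=\sum_{z'} v_{z'}|F(w)_{z'}|$ by at least $|F(w)_z|$. The residual at the end of a sweep consists of amounts distributed during that sweep. Hence
$$N_k-N_{k+1}\ge\|w^{(k+1)}-w^{(k)}\|_1\ge\|F(w^{(k+1)})\|_1\ge N_{k+1}/\tau .$$
It follows that $\|w^{(k)}-w^*\|_1\le N_k\le(1+1/\tau)^{-k}N_0$. □

The number $\Gamma$ is bounded in $n$ if the profile is independent of $j$, or if it samples a fixed Lipschitz function. In general we only have $\Gamma\le\kappa^n$. For rough profiles we use the next lemma, which turns a local error bound into a global rate.

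**Lemma 2.2** *Let $t,\tau>0$, and assume that $\|w[f]-w^*\|_1\le\tau\|f\|_1$ whenever $\|f\|_\infty\le t$. Let $F(\underline w)\le0\le F(\overline w)$ and*
$$K=\big\lceil\max\{2\tau,\ \|\overline w-\underline w\|_\infty/t\}\big\rceil .$$
*If $\underline w\le w^{(0)}\le\overline w$, both methods satisfy*
$$\|w^{(k)}-w^*\|_1\le(3/4)^{\lfloor k/(2K)\rfloor}\|\overline w-\underline w\|_1 .$$

*Proof* By order preservation, it suffices to treat the starting vectors $\underline w$ and $\overline w$. The two cases are symmetric, so let $w^{(0)}=\underline w$. By Lemma 2.1, the residuals stay nonpositive, and the iterates increase and stay below $w^*$. In particular, $w^{(k+1)}\ge\Phi(w^{(k)})$ for both methods.

Set $E=w^*-w^{(0)}$ and $\hat w=w[-E/K]$. Then $\hat w\le w^*$ and $\|w^*-\hat w\|_1\le\|E\|_1/2$. The vectors $g^{(k)}=(\hat w-w^{(k)})^+$ satisfy $g^{(k)}\le E$. Since $\hat w=\Phi(\hat w)-E/K$, we obtain
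$$(1+1/K)\,g^{(k+1)}\le\big(\Phi(\hat w)-\Phi(w^{(k)})\big)^+\le\Theta^{\mathrm T}g^{(k)}$$
with $\Theta$ substochastic. Thus $\|g^{(2K)}\|_1\le\|E\|_1/4$, and $\|w^*-w^{(2K)}\|_1\le\frac34\|E\|_1$. We then repeat the argument from $w^{(2K)}$. □

## 3 Convergence for Two-Level Textures

**Theorem 3.1** *Let $P>0$, and let the profile in (1) take only the values $h_-$ and $h_+$. There is a constant $C$, depending only on $h_-$, $h_+$ and $P$, such that both methods satisfy*
$$\operatorname{err}(k)\le C\exp\Big(-\frac{k}{Cn^2}\Big)$$
*for every complementary initial pair with $0\le p^{(0)}\le p_b$ and $0\le r^{(0)}\le1$.*

The order $n^2$ is optimal. Indeed, for a constant profile and zero initial vectors, the methods reduce to the linear iterations for the Laplace equation.

Let $Q(z,R)=\{z'\in\mathbb Z^2:|z'-z|_\infty\le R\}$. Distances in this section refer to the maximum norm. Given conductances $\tilde a$ on the edges of $\mathbb Z^2$, a function $U$ is *harmonic* at $z$ if $\sum_{z'\sim z}\tilde a_{zz'}(U_{z'}-U_z)=0$. For conductances in a fixed compact subset of $]0,\infty[$, there are $C,\theta>0$ such that the associated walk and harmonic functions satisfy the following standard estimates for $R\ge1$ [13,14].

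**(E1)** The mean exit time from $Q(z,R)$ is at most $CR^2$. Starting from $z$, the mean number of visits to any $z'\in Q(z,R)$ before leaving $Q(z,2R)$ is at least $1/C$.

**(E2)** Let $U$ be harmonic on $Q(z,2R)$, with oscillation $\omega$ there. Its oscillation on $Q(z,\rho)$ is at most $C(\rho/R)^\theta\omega$ for $1\le\rho\le R$. The sum of its squared increments over the edges of $Q(z,R)$ is at most $C\omega^2$. If $U\ge0$, then $U\le CU_z$ on $Q(z,R)$.

**(E3)** A walk starting within distance $\rho$ of a grid line travels distance $R$ before hitting that line with probability at most $C(\rho/R)^\theta$.

The last estimate follows from (E2) by odd reflection. We also need a form of unique continuation, which is specific to the plane. Its proof uses the div–curl argument of Murat and Tartar [15].

**Lemma 3.1** *For each $\iota\in\,]0,1/4[$ there are $\eta,N_0>0$, depending also on the bounds on the conductances, with the following property. Let $S$ be a square of $N\times N$ nodes, $N\ge N_0$, and let $S'$ consist of the nodes at distance at least $\iota N$ from its complement. Suppose that $U$ is harmonic on $S$, that $|U|\le N/\iota$ on $S$, and that $\operatorname{osc}_{S'}U\ge\iota N$. Then*
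$$\operatorname{osc}_{Q(z,\iota N/2)}U\ge\eta N\qquad\text{for all }z\in S'.$$

*Proof* Otherwise, take counterexamples with $N\to\infty$ and $\eta\to0$. Rescale $S$ to the unit square and divide $U$ by $N$. By (E2), a subsequence converges locally uniformly to a function $U_\infty\in H^1_{\rm loc}$. This function is nonconstant, but it is constant on a smaller square.

We may assume that the discrete gradients $\nabla U_N$ and the fluxes $X_N=\tilde a\nabla U_N$ converge weakly in $L^2_{\rm loc}$ to $\nabla U_\infty$ and to a divergence-free field $X$. Testing the discrete equation with $\varphi U_N$, where $\varphi\in C_c^\infty$, gives
$$\int\varphi\,X_N\cdot\nabla U_N\ \to\ -\int U_\infty X\cdot\nabla\varphi=\int\varphi\,X\cdot\nabla U_\infty .$$
By weak lower semicontinuity, $|\nabla U_\infty|^2+|X|^2\le C\,X\cdot\nabla U_\infty$ almost everywhere.

Write $X=(\partial_2Y,-\partial_1Y)$. Then $X\cdot\nabla U_\infty$ is the Jacobian of $(U_\infty,Y)$, so this map is quasiregular. A nonconstant quasiregular map of a planar domain is open [16, Sect. 5.5]. Our map is nonconstant, yet constant on a square, which is a contradiction. □

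**Lemma 3.2** *Under the hypotheses of Theorem 3.1, there are $t_0,C>0$, depending only on $h_-$, $h_+$ and $P$, such that $\tau(Z(f))\le Cn^2$ whenever $\|f\|_\infty\le t_0/n$.*

*Proof* We may assume that $n$ is large. The constants below do not depend on $t_0$, which will be decreased finitely many times. Let $(p,r)$ correspond to $w[f]$, so that (1) holds with right-hand side $f_z$, and let $Z=Z(f)$.

*Step 1: an almost harmonic function.* Put $\beta=(h_-^2+h_-h_++h_+^2)^{-1}$. The quantity $h-\beta h^3$ has the same value at $h_-$ and at $h_+$. Define
$$u_z=\beta i-p_z,\qquad q_z=h_z(1-r_z),\qquad K_z=a_z(u_{z+e}-u_z)-h_zr_z .$$
Since the profile has two levels,
$$K_z=q_z-a_z(p_{z+e}-p_z)-(h_--\beta h_-^3). \tag{3}$$

Off $Z$ and at the inlet, we have $q_z\ge h_-$. For $z\in Z$, the equation and $p_z=0$ give
$$q_z\ge q_z-a_zp_{z+e}\ge q_{z-e}-t_0/n .$$
Induction along each row shows that $K_z\ge\beta h_-^3-t_0\ge\beta h_-^3/2$ on $Z$. On $Z$ we also have $K_z/a_z\le u_{z+e}-u_z\le\beta$. Hence
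$$\tilde a_{z,z+e}:=\frac{K_z}{u_{z+e}-u_z}\in[h_-^3/2,\ h_+^3],\qquad z\in Z .$$
Set $\tilde a=a$ on the remaining edges, and extend both by $h_-^3$ to $\mathbb Z^2$. By (3), the equation becomes
$$\sum_{z'\sim z}\tilde a_{zz'}(u_{z'}-u_z)=f_z\qquad\text{for all }z\in\Omega,$$
including the cavitated nodes.

Let $S\subseteq\Omega$ be a square of side $N$. The *replacement* of $u$ in $S$ is the function $U$ that is $\tilde a$-harmonic on $S$ and equals $u$ outside $S$. By (E1),
$$|U-u|\le Ct_0N. \tag{4}$$
Taking $S=\Omega$ shows that $|u|\le Cn$.

*Step 2: the boundary layer.* Let $U^0$ be the replacement of $u$ in $\Omega$. Its boundary values are $\beta i-p_b$. By (E3), there is $\delta\in\,]0,1/8[$ such that
$$|U^0_z-\beta i+p_b|\le n\min\{P/2,\ \beta/8\}\quad\text{on }\Lambda=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)\le\delta n\}. \tag{5}$$
By (4) and (5), $p>0$ on $\Lambda$, so $\Lambda\cap Z=\emptyset$.

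Let $\Lambda'$ be the analogous layer of width $\delta'n$. By (E3), we can fix $\delta'<\delta/2$ so that a $Z$-walk starting in $\Lambda'$ leaves $\Lambda$ through $\partial\Omega$ with probability at least $1/2$.

*Step 3: $u$ is not flat away from the cavities.* For $z\in\Omega\setminus\Lambda'$, let $D=\operatorname{dist}(z,Z)$ and
$$R=R(z)=\big\lfloor\tfrac14\min\{D,\ \delta'n/20\}\big\rfloor .$$
We claim that there is a constant integer $R_0\ge2$ such that
$$\sum_{\{x,x'\}\text{ edge of }Q(z,R)}(u_x-u_{x'})^2\ge R^2/C\qquad\text{if }R\ge R_0. \tag{6}$$

If $D\ge\delta'n/20$, take $S=\Omega$ and $U=U^0$. By (5), the values of $U$ at the nodes $(\lfloor\delta n\rfloor,\lfloor n/2\rfloor)$ and $(n+1-\lfloor\delta n\rfloor,\lfloor n/2\rfloor)$ differ by at least $\beta n/2$.

Otherwise, let $z_0=(i_0,j_0)\in Z$ be nearest to $z$. Let $U$ be the replacement of $u$ in $Q(z_0,4D)\subset\Omega$, and take $S=Q(z_0,2D)$. Since $p\ge0$ and $p_{z_0}=0$,
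$$u_{(i',j')}-u_{z_0}\le\beta(i'-i_0)\qquad\text{at every node}.$$
The function $\beta(4D+1)+u_{z_0}-U$ is therefore nonnegative on $Q(z_0,4D+1)$. By (4) and (E2), $|U-u_{z_0}|\le CD$ on $S$. Moreover, $u_{z_0-De}\le u_{z_0}-\beta D$, so the oscillation of $U$ on $Q(z_0,D)$ is at least $\beta D/2$.

In both cases, the side of $S$ is comparable to $R$. Lemma 3.1 applies, with a fixed $\iota$, to $U$ minus a constant, and it gives $\operatorname{osc}_{Q(z,R/2)}U\ge R/C$. By the maximum principle and (4), $u$ oscillates by at least $R/C$ on each ring $|x-z|_\infty=\rho$ with $R/2\le\rho\le R$. Such a ring has at most $8R$ edges. Applying the Cauchy–Schwarz inequality on each ring and summing proves (6).

*Step 4: the exit time.* Let $v_z=u_z+h_zr_z/a_z$ on $\Omega$ and $v=u$ on $\partial\Omega$. By Step 1, $r\le1$, so after adding a constant we have $0\le v\le Cn$. For $z\in Z$,
$$v_{z+e}-v_z\ge K_z/a_z\ge1/C .$$
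For $z\notin Z$,
$$d_z(T_Zv-v)_z\ge\sum_{z'\sim z}a_{zz'}(u_{z'}-u_z)+h_{z-e}r_{z-e}=f_z .$$

Let $X_k$ be the $Z$-walk from an arbitrary node, and let $\sigma$ be its exit time. Let $G(z)$ be the mean squared increment of $v$ in one step from $z$. Then $G\ge1/C$ on $Z$, and
$$T_Z(v^2)-v^2=G+2v(T_Zv-v)\ge G-Ct_0 .$$
Summing along the walk gives
$$\mathbb E\sum_{k<\sigma}G(X_k)\le Cn^2+Ct_0\,\mathbb E\sigma. \tag{7}$$

We now divide the walk into consecutive stages, according to the node $z$ at which a stage begins.

- If $z\in\Lambda'$, the stage lasts until the walk leaves $\Lambda$. Its mean length is at most $Cn^2$. By Step 2, the mean number of such stages is at most two.
- If $z\notin\Lambda'$ and $R(z)\ge R_0$, the stage lasts until the walk leaves $Q(z,2R)$, which does not meet $Z$. By (E1) and (6), its mean length is at most $CR^2$, and the mean sum of $G$ along it is at least $R^2/C$.
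- Otherwise, $\operatorname{dist}(z,Z)<4R_0$, and the stage lasts $8R_0$ steps. With probability at least $(4\kappa)^{-8R_0}$, one of these steps starts in $Z$. The mean sum of $G$ is thus at least $1/C$.

By the strong Markov property and (7),
$$\mathbb E\sigma\le Cn^2+C\,\mathbb E\sum_{k<\sigma}G(X_k)\le C'n^2+C't_0\,\mathbb E\sigma .$$
It remains to take $t_0\le1/(2C')$. □

*Proof of Theorem 3.1* By Lemmas 2.1(i) and 3.2, the hypothesis of Lemma 2.2 holds with $t=t_0/n$ and $\tau=Cn^2$. Let $\underline w$ correspond to $p=0$, $r=1$. Then $F(\underline w)\le0$.

Let $\overline w$ correspond to $p_z=p_b+\beta i$, $r=0$. This pair solves (1) with the larger boundary values $p_b+\beta i$, so $F(\overline w)\ge0$. The initial vector lies between $\underline w$ and $\overline w$, and $\|\overline w-\underline w\|_\infty\le Cn$. Hence $K\le Cn^2$ and $\|\overline w-\underline w\|_1\le Cn^3$. □

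## 4 Exponentially Slow Convergence for Nearly Flat Films

**Theorem 4.1** *For every $\varepsilon\in\,]0,1[$ there are $\gamma,P_0>0$ with the following property. For each $P\in\,]0,P_0]$ and all sufficiently large $n$, there is a profile with values in $[1-\varepsilon,1+\varepsilon]$ such that the solution of (1) is strictly complementary and:*

(i) *both methods, started from $p^{(0)}=r^{(0)}=0$, satisfy $\operatorname{err}(k)\ge\gamma n^{-3}$ for all $k\le e^{\gamma n}$;*

(ii) *some vector $w$ satisfies $\|F(w)\|_1\le e^{-\gamma n}$ and $\|w-w^*\|_1\ge\gamma$.*

A cavity always moves the walk to the right. We surround each cavity by a texture that turns this step into an average displacement toward the center of the grid. The texture plays the role of the field rotators of transformation optics [17], but its coefficients must be diagonal and close to one. In this section, $|\cdot|$ is the Euclidean norm.

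**Lemma 4.1** *For every $\eta\in\,]0,1/2[$ there is a rational $\rho\in\,]0,1/64]$ with the following property. For each unit vector $g$ there are smooth functions $b_1,b_2,\psi$ on $\mathbb R^2$ such that:*

(i) *$|b_1-1|,|b_2-1|\le\eta$, and the supports of $b_1-1$ and $b_2-1$ lie in $\{7\rho\le|\xi|\le1/4\}$, at distance at least $\rho$ from each other;*

(ii) *$\psi=0$ for $|\xi|\ge1/4$, and $\chi=g\cdot\xi+\psi$ equals $-\xi_1$ for $|\xi|\le7\rho$;*

(iii) *$\partial_1(b_1\partial_1\chi)+\partial_2(b_2\partial_2\chi)=0$.*

*These functions and their derivatives of each order are bounded uniformly in $g$.*

*Proof* Choose unit vectors $g^0=g,\dots,g^N=-e$ with $|g^{m+1}-g^m|\le\pi/N$, and let $\rho_m=4^{-m-1}$. Fix a smooth cutoff $\zeta$ equal to one for $|\xi|\le1/2$ and to zero for $|\xi|\ge1$.

For $0\le m<N$, put $k=g^{m+1}-g^m$. If $|g_1^m|\ge1/2$, define
$$\Psi=\zeta(\xi/\rho_m)\Big(\tfrac12k_1(\xi_1^2-\xi_2^2)+k_2\xi_1\xi_2\Big),\qquad\psi_m=\partial_1\Psi .$$
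On the annulus $\rho_m/2\le|\xi|\le\rho_m$, set
$$b_1=\frac{g_1^m-\partial_2^2\Psi}{g_1^m+\partial_1^2\Psi},\qquad b_2=1 .$$
The quotient equals one off the annulus, where $\Delta\Psi=0$. Direct differentiation shows that $g^m\cdot\xi+\psi_m$ solves the equation in (iii) with these coefficients. This function equals $g^{m+1}\cdot\xi$ for $|\xi|\le\rho_m/2$. If $|g_1^m|<1/2$, then $|g_2^m|\ge1/2$, and we exchange the roles of the two coordinates.

Take $\psi=\sum_m\psi_m$ and $\rho=\rho_{N-1}/16$, with $b_1=b_2=1$ outside the annuli. The second derivatives of $\Psi$ are $O(1/N)$, uniformly in $m$ and $g$. Thus (i) holds for a large $N$ depending only on $\eta$. □

*Proof of Theorem 4.1* Set $s_0=\varepsilon/4$ and $b_0=1+3s_0^2$, and apply Lemma 4.1 with $\eta=s_0^2$. All constants below depend only on $\varepsilon$.

*Step 1: a Lyapunov function in the plane.* At each $\ell\in\mathbb Z^2\setminus\{0\}$, place a translate of the coefficients of Lemma 4.1 with $g=\ell/|\ell|$. Let $\psi_\ell$ be the corresponding function $\psi$. This defines $b_1$ and $b_2$ on $\mathbb R^2$, and an operator $\mathcal L=\partial_1b_1\partial_1+\partial_2b_2\partial_2$. Let $\mathcal D$ be the union of the closed discs of radius $\rho$ around these lattice points.

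With $\nu_\ell=(1-|\xi-\ell|^2)^+$, define
$$V(\xi)=\sqrt{1+|\xi|^2}+\sum_{\ell\ne0}\psi_\ell(\xi-\ell)-\mu\sum_{\ell\in\mathbb Z^2}\nu_\ell^M .$$
For a large fixed integer $M\ge5$ and for $|\xi-\ell|\ge\rho$,
$$\mathcal L\nu_\ell^M\ge M\nu_\ell^{M-2}\big(2(M-1)\rho^2-C\big)\ge\nu_\ell^{M-2}.$$
At every point, some $\nu_\ell$ is at least $1/2$. We fix $\mu>0$ so that the gradient of the last term of $V$ has norm at most $1/4$.

In the unit cell around $\ell$, the first two derivatives of $\sqrt{1+|\xi|^2}-\xi\cdot\ell/|\ell|$ are $O(1/|\ell|)$. Lemma 4.1 therefore gives $L,c_1>0$ such that, for $|\xi|\ge L$,
$$\partial_1V\le-\tfrac12\ \text{ on }\mathcal D,\qquad \mathcal LV\le-c_1\ \text{ off }\mathcal D. \tag{8}$$
Moreover, $V=|\xi|+O(1)$, and the derivatives of $V$ of orders one to four are bounded.

*Step 2: a profile with an explicit solution.* We need effective conductances proportional to $b_1$ and $b_2$, with cavities exactly on the discs. Since the thickness also determines $c$, we use longitudinal grooves of varying depth. These change the mean of $h^3$ while keeping the mean of $h$ fixed.

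Translate the grid so that a central node is the origin. Let $R$ be a large integer with $4\rho R\in\mathbb N$, and let $n$ be large compared with $R$ and $1/P$. Until $R$ is fixed in Step 3, the constants in $O(\cdot)$ do not depend on it. Retain only the textures and discs with $|\ell|_\infty\le n/(8R)$, and put $Z=\{z:z/R\in\mathcal D\}$.

Define smooth functions $s>0$ and $y$ by
$$1+3s^2=b_0b_1,\qquad y=\frac{s_0-s}{4b_0}.$$
Then $s_0/2\le s\le2s_0$, and $y=0$ wherever $b_1=1$. Set $p_0=1+\sup|\nabla y|$, with the supremum taken before any textures are discarded.

Choose a smooth function with values in $[0,1]$ that equals one exactly on $|\xi|\le\rho$ and vanishes for $|\xi|\ge2\rho$. Let $H$ be the sum of its translates to the retained lattice points. Choose also a smooth $\omega$ with values in $[0,1]$, equal to zero for $|\xi|_\infty\le1/4$ and to one for $|\xi|_\infty\ge1/3$. Define $\varphi^{\rm out}$ by
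$$\varphi^{\rm out}_{(0,j)}=0,\qquad\varphi^{\rm out}_z-\varphi^{\rm out}_{z-e}=(p_b-p_0/R)\,\omega(z/n),$$
and set
$$\varphi_z=(-1)^jy(z/R)-\frac{p_0}{R}\sum_{m=0}^{4\rho R-1}H\Big(\frac{z-me}{R}\Big)+\varphi_z^{\rm out}.$$

We prescribe the pressure $p^*_z=p_0/R+\varphi_z-\varphi_{z-e}$. Explicitly,
$$p_z^*=\frac{p_0}R\Big(1-H\big(\tfrac zR\big)+H\big(\tfrac zR-4\rho e\big)\Big)+(-1)^j\Big(y\big(\tfrac zR\big)-y\big(\tfrac{z-e}R\big)\Big)+\Big(p_b-\frac{p_0}R\Big)\omega\big(\tfrac zn\big).$$
The terms in $H$, in $y$ and in $\omega$ have disjoint supports. Hence $p^*=p_b$ on $\partial\Omega$ and $p^*=0$ on $Z$. Off $Z$, $p^*$ is bounded below by a positive number that depends on $R$ but not on $n$ or $P$. Put $r^*=n^{-5}$ on $Z$ and $r^*=0$ elsewhere.

Give the vertical edge $\{z,z+e'\}$ the conductance $b_0b_2(z/R)$. For large $R$, the pressure $p^*$ has no increment across the vertical edges with $b_2\ne1$. Therefore the vertical edges contribute $J_{z-e}-J_z$ to (1), where
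$$J_z=1+(-1)^js_0+b_0(\varphi_{z+e'}-2\varphi_z+\varphi_{z-e'}).$$
It follows that $(p^*,r^*)$ solves (1) exactly, provided that the horizontal thicknesses satisfy
$$h_z(1-r_z^*)-h_z^3(p^*_{z+e}-p^*_z)=J_z. \tag{9}$$

By Taylor's formula, for $|z|_\infty\le n/5$,
$$J_z=1+(-1)^js(z/R)+O(R^{-2}),\qquad p^*_{z+e}-p^*_z=O(R^{-2}).$$
Elsewhere the same estimates hold with an additional error $O(P)$. By the intermediate value theorem, (9) has a root
$$h_z=1+(-1)^js(z/R)+O(R^{-2})\qquad(|z|_\infty\le n/5), \tag{10}$$
again with an additional error $O(P)$ elsewhere. For large $R$ and small $P_0$, all horizontal and vertical thicknesses lie in $[1-\varepsilon,1+\varepsilon]$.

*Step 3: the walk is trapped.* By (10), for $|z|_\infty\le n/5$,
$$a_z=b_0b_1+(-1)^j(3s+s^3)+O(R^{-2}),$$
with the functions evaluated at $z/R$. Define
$$v_z=R\,V(z/R)+\frac{(-1)^j}{R}\,Y(z/R),\qquad Y=\frac{\partial_1\big((3s+s^3)\partial_1V\big)}{4b_0b_2}.$$
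For $z\in Q(0,n/10)$, Taylor's formula gives $v_{z+e}-v_z=\partial_1V+O(R^{-1})$ and
$$\sum_{z'\sim z}a_{zz'}(v_{z'}-v_z)=\frac{b_0}{R}\mathcal LV+\frac{(-1)^j}{R}\Big[\partial_1\big((3s+s^3)\partial_1V\big)-4b_0b_2Y\Big]+O(R^{-2}).$$
The bracket vanishes by the choice of $Y$. By (8), we can now fix $R$ so large that $T_Zv-v\le-c_2$ for some $c_2>0$, at all $z\in Q(0,n/10)$ with $|z|\ge LR$.

The increments of $v$ are bounded. Hence, for a small fixed $\lambda>0$, the function $W=e^{\lambda v}$ satisfies
$$T_ZW\le(1-\lambda c_2+C\lambda^2)W\le W$$
at these nodes. Thus $T_ZW\le W+C$ on all of $Q(0,n/10)$. Since $v_z=|z|+O(1)$, optional stopping shows that the exit time $\sigma$ of the $Z$-walk from the origin satisfies
$$\mathbb P(\sigma\le N)\le C(N+1)e^{-\lambda n/10}\qquad\text{for all }N. \tag{11}$$

*Step 4: the iterates.* Choose $\delta>0$, independent of $n$ and $P$, with $w^*\ge\delta$ off $Z$. Let $\mathbf e_0$ be the unit vector of the origin, which is not in $Z$. Let $\hat w^{(k)}$ be the iterates from $\hat w^{(0)}=w^*-\delta\mathbf e_0$.

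By Lemma 2.1(iii), $0\le w^*-\hat w^{(k)}\le\delta$. These iterates therefore stay in $O_Z$, and the chain of that lemma follows the $Z$-walk. Its first step increases the counter with probability at least $1/(4\kappa)$, and it visits at most $n^2$ nodes for each value of the counter. By (11),
$$\|w^*-\hat w^{(k)}\|_1=\delta\sum_z\pi_k(0,z)\ge\delta\Big(\frac1{4\kappa}-C(k+1)n^2e^{-\lambda n/10}\Big).$$

The zero vector satisfies $0\le\hat w^{(0)}+(w^*)^-$, and $\|(w^*)^-\|_1\le2n^{-3}$. By order preservation and Lemma 2.1(iii), the iterates from zero satisfy $w^{(k)}\le\hat w^{(k)}+2n^{-3}$ componentwise. Hence
$$\|w^*-w^{(k)}\|_1\ge\|w^*-\hat w^{(k)}\|_1-2/n,$$
which proves (i).

For (ii), let $m=(\delta/\mathbb E\sigma)(I-T_Z^{\mathrm T})^{-1}\mathbf e_0$. Then $m\ge0$ and $\|m\|_1=\delta$, so $w=w^*-m$ lies in $O_Z$. Thus $\|F(w)\|_1=\delta/\mathbb E\sigma$, which is exponentially small by (11). □

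Since $\Gamma\le\kappa^n$, Proposition 2.1 shows that the order $n$ in the exponent is optimal.

## 5 Convergence for Randomly Perturbed Sources

The profile of Sect. 4 is finely tuned. We now show that, for any profile, slow convergence is unlikely once a small random uniform source is added.

**Theorem 5.1** *Consider any profile with values in $[h_-,h_+]$, and let $P\ge0$ and $\alpha,\vartheta\in\,]0,1]$. Replace $c$ by $c+t\mathbf 1$, with $t$ uniformly distributed in $[\alpha/n,2\alpha/n]$. With probability at least $1-\vartheta$, both methods started from zero satisfy*
$$n^{-3}\|w^{(k)}-w[t\mathbf 1]\|_1\le Cn\exp\Big(-\frac{\alpha\vartheta k}{Cn^4}\Big)\qquad\text{for all }k,$$
*where $C$ depends only on $h_-$, $h_+$ and $P$.*

*Proof* Let $\underline w$ correspond to $p=0$, $r=1$. For $0\le t\le3/n$ we have $w[t\mathbf 1]\ge\underline w$, so this solution has $0\le r\le1$. We test its equation with $p-p_b$ and use the discrete Poincaré inequality. This gives $\|\nabla p\|_2\le Cn$, and then $\|w[t\mathbf 1]\|_1\le Cn^3$.

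The nondecreasing function $M(t)=\sum_zw[t\mathbf 1]_z$ thus varies by at most $Cn^3$ on $[0,3\alpha/n]$. By the Hardy–Littlewood maximal inequality, with probability at least $1-\vartheta$,
$$M(t+s)-M(t-s)\le\tau s\quad\text{for all }0<s\le\alpha/n,\qquad\text{where }\tau=\frac{Cn^4}{\alpha\vartheta}.$$
If $s=\|f\|_\infty\le\alpha/n$, both $w[t\mathbf 1+f]$ and $w[t\mathbf 1]$ lie between $w[(t-s)\mathbf 1]$ and $w[(t+s)\mathbf 1]$. Their $\ell^1$ distance is therefore at most $\tau\|f\|_1$.

Let $\overline w$ correspond to $r=0$ and $p=A^{-1}(c^++\frac3n\mathbf 1)$. It is nonnegative, its residual for the perturbed problem is nonnegative, and $\|\overline w\|_\infty\le Cn^2$ by (E1). Lemma 2.2, applied to the perturbed problem, completes the proof. □

This is a result of smoothed analysis type, in the sense of Spielman and Teng [18]. It concerns the perturbed solution, which need not be close to $w^*$.

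## 6 Conclusions

For the scheme (1), bounds on the thickness do not give a polynomial bound on the number of projected Jacobi or Gauss–Seidel sweeps. With positive ambient pressure, every two-level texture obeys the $n^2$ law, because its cavities can be absorbed into uniformly elliptic conductances. In contrast, a nearly flat film can direct the residual toward the center of the grid and hold it there for exponentially many sweeps.

The lower bound is a worst-case statement: its grooves are one cell wide, its constants are very small, and the error that persists is of order $n^{-3}$. The upper bound for two levels uses a flooded inlet and the same edge thickness in both terms of the flux. We do not know whether that bound extends to $P=0$ or to profiles with three levels.
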